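# Incentivizing Exploration by Heterogeneous Users When Some Arms Are Nobody's Best

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal pays myopic agents with private linear preferences to explore $N$ arms with unknown attribute vectors. Chen, Frazier and Kempe (2018) obtained regret $O(Ne^{2/p}+N\log^3T)$ with payments $O(N^2e^{2/p})$. They assumed that every arm is the favorite of a fraction $p>0$ of the agents and that near-ties are rare.

We remove both assumptions and determine the optimal cost. For every bounded distribution of nonzero preferences, almost every choice of arms, and Gaussian noise, one policy attains the optimal leading term, constant included, of the payments and of every positively weighted sum of regret and payments. Optimality is among consistent policies that are not told the horizon. An integral test decides whether payments stay bounded. For uniformly distributed preferences they do, even if most arms are nobody's favorite.

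The exceptional null set cannot be removed. If only rarity of near-ties is assumed, the policy's regret plus payments is $O(T^{1/3})$, and no smaller exponent holds for all instances. Under both original assumptions, it has $O(\log T)$ regret and bounded payments, with constants polynomial in $N$ and $1/p$.

**Keywords:** Incentivizing Exploration, Multi-Armed Bandits, Asymptotic Optimality

## 1. Introduction

A review platform learns about a restaurant only when somebody eats there. Diners choose what looks best to them today, so a restaurant with unlucky early reviews may never get another chance. Differences in taste help, since different diners try different places. But most catalogs contain options that nobody would choose with full information, and the platform cannot tell these from the unlucky ones without sending users to them.

The literature gives the platform, or *principal*, two instruments. One is control over information (Kremer et al., 2014; Mansour et al., 2015; and, for heterogeneous agents, Immorlica et al., 2019). The other, studied here, is money (Frazier et al., 2014; Han et al., 2015). For agents with identical preferences, Wang and Huang (2018) show that payments of order $\log T$ suffice for logarithmic regret and can be necessary. Agrawal and Tulabandhula (2020) allow adversarial preferences that are revealed after each round, as well as negative payments, and obtain bounds of order about $\sqrt T$.

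The closest work is that of Chen, Frazier and Kempe (2018), whose model we adopt. Arms and agents are vectors, utilities are inner products, and each pull publicly reveals a noisy copy of the arm's vector. The principal knows the distribution of the agents' vectors but never sees them. Chen et al. obtain bounded payments and $O(\log^3T)$ regret when every arm is someone's favorite and near-ties are rare. They also give an instance that forces regret $\Omega(\log T)$. They conjecture that their exponential dependence on $1/p$ is unnecessary, and they ask for algorithms that tolerate arms preferred by nobody.

Two relevant effects are known from bandit problems in which the learner sees a context and pulls arms herself. First, diverse contexts supply free exploration (Kannan et al., 2018; Hao et al., 2020; Bastani et al., 2021), although near-ties still cause logarithmic regret (Goldenshluger and Zeevi, 2013). Second, exploration is cheaper in rounds with low stakes (Wu et al., 2018; Guo et al., 2019). Both effects appear below. Our principal, however, must obtain them through prices, and she cannot choose the estimates on which agents act.

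Informally, we prove the following.

**Theorem 1** *There are explicit functions $\Phi(T)=O(\log T)$ and $\Psi(T)$, depending on the instance, and a single policy with the following properties.*

1. *For Gaussian noise and almost every instance, its expected payments are $(1+o(1))\Phi(T)+O(1)$ and its expected regret is $(1+o(1))(\Phi(T)+\Psi(T))+O(1)$. No consistent policy improves the leading term of the payments, or of any positively weighted sum of regret and payments.*
2. *If near-ties are rare, its regret plus payments is $O(T^{1/3})$. This exponent cannot be improved.*
3. *If, in addition, every arm is someone's favorite, its payments are $\mathrm{poly}(N,1/p)$ and its regret is $\mathrm{poly}(N,1/p)+O(p^{-1}\log N\log T)$.*

The policy chooses a target pull probability for each arm and posts the lowest price that achieves it. Only the agents who least mind exploring accept.

## 2. Preliminaries

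There are $N\ge2$ arms with unknown vectors $\mu_i\in\mathbb R^d$. The $n$th sample of arm $i$ is $\mu_i+\zeta_{i,n}$. The noise vectors are independent, have densities, and satisfy $\mathbb E e^{v\cdot\zeta_{i,n}}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. *Gaussian noise* means $\zeta_{i,n}\sim\mathcal N(0,\sigma^2I_d)$. Let $\bar\zeta_{i,n}$ be the average of the first $n$ noise vectors of arm $i$.

Each arm starts with one free sample. Before round $t$, arm $i$ has $n_{t,i}\ge1$ samples. Their public average is $\hat\mu_{t,i}=\mu_i+\epsilon_{t,i}$, where $\epsilon_{t,i}=\bar\zeta_{i,n_{t,i}}$.

In round $t$, the principal posts payments $c_{t,i}\ge0$. An agent with an independent hidden type $\theta_t\sim f$ pulls an arm $i_t$ maximizing $c_{t,i}+\theta_t\cdot\hat\mu_{t,i}$. Ties go to a largest payment. The payment made is $c_t=c_{t,i_t}$, and the regret is $r_t=\max_i\theta_t\cdot(\mu_i-\mu_{i_t})$. Their sums over $t\le T$ are $C_T$ and $R_T$. A policy may randomize and may use $f$ and $\sigma$. It is not told $T$.

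The *margin* of a type is its utility for its best arm minus its utility for its second-best arm. Let $q(z)$ be the probability that the margin is at most $z$. Chen et al. make the following three assumptions. **Only the first is a standing assumption here.**

**Assumption 1 (Compact support)** *The support $\Theta$ of $f$ is compact.* We rescale so that $\|\theta\|\le1$ on $\Theta$.

**Assumption 2 (Every arm is someone's best)** *Each arm is best for a set of types of positive probability.*

**Assumption 3 (Few near-ties)** *There are $\hat z>0$ and $L\ge0$ with $q(z)\le Lz$ for $0\le z\le\hat z$.*

We take $f(\{0\})=0$ throughout, as Assumption 3 would imply. Define the *reluctance* of type $\theta$ to pull arm $i$, and the *depth* of arm $i$, by
$$g_i(\theta)=\max_{j\ne i}\theta\cdot(\mu_j-\mu_i),\qquad \delta_i=\inf_{\theta\in\Theta\setminus\{0\}}\frac{g_i(\theta)}{\|\theta\|}.$$
The regret of that pull is $\Delta_i(\theta)=g_i(\theta)_+$. The same formulas applied to the estimates define $\hat g_{t,i}$ and $\hat\delta_{t,i}$.

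Arm $i$ is *popular* if $\delta_i<0$, *dominated* if $\delta_i>0$, and *borderline* if $\delta_i=0$. By continuity, it is popular exactly when $p_i:=f(g_i<0)$ is positive. Let $\mathcal P$ and $\mathcal U$ be the sets of popular and dominated arms, and put $p=\min_{i\in\mathcal P}p_i$.

An instance $(\mu_1,\dots,\mu_N)$ is *tie-free* if $q(0)=0$. In that case $q(z)\to0$ as $z\downarrow0$, and almost every type has a unique best arm, which is popular. By continuity, every $\theta\in\Theta$ then has a popular arm among its best arms. An instance is *generic* if it is tie-free and has no borderline arm. Assumptions 2 and 3 together imply genericity.

For every $f$, Lebesgue-almost every instance is generic. Ties are excluded by Fubini's theorem. With the other arms fixed, $\{\mu_i:\delta_i\ge0\}$ is an intersection of half-spaces. A borderline $\mu_i$ lies on the boundary of this convex set, which is null.

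As in Lai and Robbins (1985), lower bounds for a fixed instance must exclude policies that simply guess it. We call a policy *consistent* if, on every tie-free instance and for every $z>0$,
$$\mathbb E\,|\{t\le T:r_t>z\}|\le T^{o(1)}.$$
Subpolynomial regret on these instances implies consistency. If $f$ has finite support or a bounded density, the tie-free instances are exactly those satisfying Assumption 3.

**Roles of parameters:** In explicit bounds, $O(\cdot)$ hides only $d$, $\sigma$, $\hat z$ and $G=\max_{\theta\in\Theta,i,j}\theta\cdot(\mu_i-\mu_j)$, as in Chen et al. In statements about growth in $T$ alone, constants may depend on the instance and the policy. We write $X(T)\preceq Y(T)$ if for every $\eta>0$ there is a constant $K_\eta$ with $X(T)\le(1+\eta)Y(T)+K_\eta$ for all $T$.

## 3. Overview of Results and Discussion

Two quantities govern the cost. For $0<a\le1$, let $Q_i(a)=\min\{z:f(g_i\le z)\ge a\}$ be the $a$-quantile of reluctance. The *exploration cost* is
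$$\Phi(T)=\sum_{i\in\mathcal U}\Phi_i(T),\qquad \Phi_i(T)=\frac{2\sigma^2}{\delta_i^2}\int_0^{\log T}Q_i(e^{-s})\,ds .$$

Next, imagine an agent who knows which arms are popular and sees $\lceil p_jt\rceil$ samples of each. He gives arm $j\in\mathcal P$ the *benchmark score* $\theta\cdot(\mu_j+\bar\zeta_{j,\lceil p_jt\rceil})$ and picks the maximizer $J_t(\theta)$. The *sorting cost* is
$$\Psi(T)=\sum_{t\le T}\psi_t,\qquad \psi_t=\mathbb E\,\Delta_{J_t(\theta_t)}(\theta_t).$$
Neither quantity depends on a policy. Our main results concern Algorithm 1, given in Section 4.

**Theorem 2** *Algorithm 1 is consistent. On every generic instance, $\mathbb E C_T\preceq\Phi(T)$.*

**Theorem 3** *On every generic instance with Gaussian noise, Algorithm 1 has $\mathbb E R_T\preceq\Phi(T)+\Psi(T)$. On every generic instance satisfying Assumption 3, it has $\mathbb ER_T=O(\log T)$, whether or not the noise is Gaussian.*

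**Theorem 4** *With Gaussian noise, every consistent policy satisfies, on every generic instance and for every $\omega>0$,*
$$\Phi(T)\preceq\mathbb EC_T,\qquad (1+\omega)\Phi(T)+\Psi(T)\preceq\mathbb E[R_T+\omega C_T].$$

Thus one policy is optimal for all exchange rates $\omega$ between regret and money. The proof of the payment lower bound also applies to a principal who sees $\theta_t$ before posting payments. To leading order, hidden types therefore cost no money.

**Corollary 5** *On a generic instance with Gaussian noise, some consistent policy has bounded expected payments if and only if Assumption 2 holds or*
$$\int_0^1\log\frac1{F(r)}\,dr<\infty,\qquad\text{where }F(r)=f(\|\theta\|\le r).$$

**Proof** By Theorems 2 and 4, the question is whether $\Phi$ is bounded. Assumption 2 says that $\mathcal U=\emptyset$. For $i\in\mathcal U$, Fubini's theorem gives
$$\int_0^\infty Q_i(e^{-s})\,ds=\int_0^\infty\log\frac1{f(g_i\le z)}\,dz .$$
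The claim follows from $\delta_i\|\theta\|\le g_i(\theta)\le\|\theta\|\max_j\|\mu_j-\mu_i\|$. ∎

The uniform distribution on a cube $[0,D]^d$ passes this test. In general, $\Phi(T)/\log T$ tends to $\sum_{i\in\mathcal U}2\sigma^2\delta_i^{-2}\min_\Theta g_i$, which for a single type is the Lai–Robbins constant. Intermediate rates also occur. If $\mathcal U\neq\emptyset$ and $F(r)=\exp(1-r^{-b})$, then $\Phi(T)$ has order $\log\log T$ for $b=1$ and $(\log T)^{1-1/b}$ for $b>1$.

The next theorem gives explicit bounds and covers borderline arms.

**Theorem 6** *Suppose Assumption 3 holds, and let $\Lambda=N^2(1+L/p)^6+N/p$. For all $T\ge2$, Algorithm 1 satisfies the following.*

*(a) Under Assumption 2, $\mathbb EC_T=O(\Lambda)$ and $\mathbb ER_T=O\big(\Lambda+\frac Lp\log N\log T\big)$.*

*(b) Without Assumption 2, $\mathbb E[R_T+C_T]=O\big(\Lambda+\frac Lp\log N\log T+(N+L)T^{1/3}\big)$.*

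Part (a) replaces $e^{2/p}$ by a polynomial and $\log^3T$ by $\log T$ in the main theorem of Chen et al., without knowledge of $p$. We have not optimized the polynomial. The exponent in part (b) is optimal.

**Theorem 7** *For every $\beta>0$, there are a dimension $d$ and a two-arm instance with Gaussian noise, satisfying Assumptions 1 and 3, on which every policy has $\mathbb E[R_T+C_T]=\Omega(T^{1/3-\beta})$. This holds even if the principal knows the instance.*

The reason is that a borderline arm can look attractive to a thin slice of agents for a long time. The principal must either let them make mistakes or subsidize the other arm for everybody. Theorems 4 and 7 are proved in Appendices A and B.

## 4. Main Algorithm and Analysis

In round $t$, arm $i$ has *target* and *price*
$$a_{t,i}=\frac1{n_{t,i}^2}\exp\Big(-\frac{n_{t,i}(\hat\delta_{t,i})_+^2}{2\sigma^2}\Big),\qquad \pi_{t,i}=\min\{c\ge0:f(\hat g_{t,i}\le c)\ge a_{t,i}\}.$$
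The exponential factor adapts the minimum empirical divergence rule of Honda and Takemura (2011), whose sub-Gaussian form is known as Maillard sampling (Bian and Jun, 2022). Quantile prices and polynomially decaying thresholds both appear in variants of the algorithm of Chen et al.

> **Algorithm 1: Pricing by Depth**
>
> **for** $t=1,2,\dots$ **do**
> 1. Compute $a_{t,i}$ and $\pi_{t,i}$ for all arms.
> 2. Select at most one arm, choosing arm $i$ with probability $\dfrac{a_{t,i}}{2N\,f(\hat g_{t,i}\le\pi_{t,i})}$.
> 3. Offer $\pi_{t,i}$ for the selected arm, if there is one, and $0$ for all other arms.

Because the noise has a density, ties between estimated utilities have probability zero. Given the past, no arm is selected with probability at least $1/2$. Arm $i$ is both selected and pulled with probability exactly $a_{t,i}/(2N)$. An unpaid pull always maximizes the agent's estimated utility.

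The analysis first shows that rounds with misleading estimates have bounded total cost. In the remaining rounds, the $n$th pull of a dominated arm is bought at roughly the $e^{-n\delta_i^2/(2\sigma^2)}$-quantile of reluctance. Summing these prices gives $\Phi$. Agents who pull popular arms behave almost like the benchmark agent, which gives $\Psi$.

### 4.1. General Lemmas

Fix a tie-free instance. Put $\kappa=1/(2d\sigma^2)$ and $\bar\epsilon_t=\max_i\sup_{n\ge pt/16}\|\bar\zeta_{i,n}\|$.

**Lemma 8** *For $m,x>0$, we have $\Pr[\sup_{n\ge m}\|\bar\zeta_{i,n}\|\ge x]\le2d\,e^{-\kappa mx^2}$. Moreover, $\mathbb E\bar\epsilon_t^2=O(\log N/(pt))$, and for $0<x\le1$,*
$$\sum_n\mathbb E\big[\|\bar\zeta_{i,n}\|;\,\|\bar\zeta_{i,n}\|>x\big]=O(x^{-1}),\qquad \sum_nn^2\,\mathbb E\big[1+\|\bar\zeta_{i,n}\|;\,\|\bar\zeta_{i,n}\|>x\big]=O(x^{-6}).$$

**Proof** Let $S_n$ be the partial sums of one noise coordinate. Ville's inequality for the supermartingale $\exp(yS_n/\sigma^2-ny^2/(2\sigma^2))$ gives, for $y>0$,
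$$\Pr[\exists n\ge m:S_n\ge ny]\le e^{-my^2/(2\sigma^2)}.\tag{1}$$
A union bound over coordinates and signs, with $y\uparrow x/\sqrt d$, proves the tail bound. A further union bound over arms and integration give the bound on $\mathbb E\bar\epsilon_t^2$. Finally, $\mathbb E\|\bar\zeta_{i,n}\|^2\le d\sigma^2/n$, so by Cauchy–Schwarz the $n$th term of the first sum is $O(n^{-1/2}e^{-\kappa nx^2/2})$. Both sums follow from this and the tail bound. ∎

Let $\rho_{t,i}$ be the probability that $i_t=i$, given everything before round $t$.

**Lemma 9** *For every nonnegative function $h$,*
$$\mathbb E\sum_t\rho_{t,i}\,h(n_{t,i},\epsilon_{t,i})=\mathbb E\sum_{t:\,i_t=i}h(n_{t,i},\epsilon_{t,i})\le\sum_n\mathbb E\,h(n,\bar\zeta_{i,n}).$$

**Proof** The equality follows by conditioning on the past. The inequality holds because arm $i$ is pulled at most once at each sample count. ∎

Now fix $\gamma\in(0,1]$ with $q(2\gamma)\le p/2$. Every sufficiently small $\gamma$ qualifies. For $i\in\mathcal P$, the set $A_i=\{\theta\in\Theta:g_i(\theta)<-2\gamma\}$ has $f(A_i)\ge p/2$.

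In round $t$, arm $i$ is *accurate* if $\|\epsilon_{t,i}\|\le\gamma$. It is a *contender* if $\hat\delta_{t,i}\le0$. Any arm that maximizes the estimated utility of a nonzero type in $\Theta$ is a contender. A round is *good* if all contenders and all popular arms are accurate.

**Lemma 10** *In a good round:*

*(a) $\hat g_{t,i}(\theta)<0$ for all $i\in\mathcal P$ and $\theta\in A_i$;*

*(b) $|\hat g_{t,i}(\theta)_+-g_i(\theta)_+|\le2\gamma\|\theta\|$ for every accurate arm $i$ and every $\theta\in\Theta$.*

**Proof** For (a), assume at first only that all contenders are accurate. Suppose that $\theta\in A_i$ has $\hat g_{t,i}(\theta)\ge0$, and let $u=\theta/\|\theta\|$. Some contender $j\ne i$ maximizes $\theta\cdot\hat\mu_{t,j}$, so $\hat g_{t,i}(\theta)<-2\gamma+\gamma\|\theta\|-\theta\cdot\epsilon_{t,i}$. As $\|\theta\|\le1$,
$$0\le\hat g_{t,i}(\theta)/\|\theta\|<-u\cdot\epsilon_{t,i}-\gamma.\tag{2}$$
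This is impossible if $i$ is accurate.

For (b), note that $g_i(\theta)_+=\max_j\theta\cdot\mu_j-\theta\cdot\mu_i$, and similarly for the estimates. For $\theta\ne0$, the true maximum is attained by a popular arm and the estimated maximum by a contender. Both arms are accurate, so the maxima differ by at most $\gamma\|\theta\|$. The error of arm $i$ contributes at most another $\gamma\|\theta\|$. ∎

Call round $t$ *regular* if all of the following hold:

- The round is good.
- $n_{t,j}\ge pt/16$ for every $j\in\mathcal P$.
- The arm pulled is accurate.
- If the arm pulled is popular, then $c_t=0$.

**Lemma 11** *The expected number of irregular rounds, and their expected total regret and payment, are $O(N^2\gamma^{-6}+N/p)$. In a regular round, $c_t\le G+2\gamma$.*

**Proof** We bound each way in which regularity can fail.

*An inaccurate arm is a contender or is pulled.* A contender $j$ has $\rho_{t,j}\ge1/(2Nn_{t,j}^2)$. Let $D_t$ be the set of inaccurate arms that are contenders or are pulled in round $t$. Lemmas 8 and 9, with $h(n,v)=2Nn^2(1+\|v\|)\mathbf 1\{\|v\|>\gamma\}$, give
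$$\mathbb E\sum_t\sum_{j\in D_t}(1+\|\epsilon_{t,j}\|)=O(N^2\gamma^{-6}).\tag{3}$$

*All contenders are accurate, but a popular arm $i$ is not.* We use an exponential-moment argument like that of Bian and Jun (2022). Fix $\theta\in A_i$ in advance, and put
$$u=\theta/\|\theta\|,\qquad X_n=-\sqrt n\,u\cdot\bar\zeta_{i,n}/\sigma,\qquad b_n=\sqrt n\,\gamma/\sigma .$$
Arm $i$ is not a contender, so (2) gives $0<\hat\delta_{t,i}<-u\cdot\epsilon_{t,i}-\gamma$. With $n=n_{t,i}$, it follows that $X_n>b_n$ and $\rho_{t,i}\ge e^{-(X_n-b_n)^2/2}/(2Nn^2)$. Since $\Pr[X_n>y]\le e^{-y^2/2}$ for $y>0$,
$$\mathbb E\big[e^{(X_n-b_n)^2/2};X_n>b_n\big]\le e^{-b_n^2/2}+\int_0^\infty ye^{y^2/2}e^{-(y+b_n)^2/2}\,dy=e^{-b_n^2/2}(1+b_n^{-2}).$$
By Lemma 9, the expected number of such rounds is at most $\sum_n2Nn^2e^{-b_n^2/2}(1+b_n^{-2})=O(N\gamma^{-6})$ for each $i$. Hence the total number $M$ of rounds that are not good has $\mathbb EM=O(N^2\gamma^{-6})$.

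*A popular arm has too few samples.* By Lemma 10(a), each popular arm has $\rho_{t,j}\ge p/4$ in every good round. Its number of pulls in the first $k$ good rounds therefore stochastically dominates $\mathrm{Bin}(k,p/4)$. If $M\le t/2-1$, at least $\lceil t/2\rceil$ good rounds precede round $t$. A Chernoff bound gives
$$\sum_t\Pr[\exists j\in\mathcal P:n_{t,j}<pt/16]\le\sum_t\big(\Pr[M>t/2-1]+Ne^{-pt/64}\big)\le2\mathbb EM+2+\frac{64N}p.$$

*A popular arm is paid for in a good round.* By Lemma 10(a), its price is zero once $n_{t,i}^{-2}\le p/2$. There are thus at most $N\sqrt{2/p}$ such rounds.

This bounds the number of irregular rounds, and $r_t\le G$ bounds their regret. A positive payment for arm $i$ is at most $\max_\Theta\hat g_{t,i}$, which is at most $G+\|\epsilon_{t,i}\|+\|\epsilon_{t,j}\|$ for some contender $j\neq i$. Therefore
$$c_t\le G+2\gamma+\sum_{j\in D_t}\|\epsilon_{t,j}\|.$$
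Now (3) bounds the payments in irregular rounds. In a regular round, $D_t$ is empty. ∎

### 4.2. Bounding the Total Payment

**Lemma 12** *Let $i$ be dominated, let $0<\eta<1$, and suppose that $2\gamma\le\eta\delta_i$. The expected payment and the expected regret from pulls of $i$ in regular rounds $t\le T$ are each at most*
$$\frac{1+\eta}{(1-\eta)^3}\Big(\Phi_i(T)+\frac{2\sigma^2G}{\delta_i^2}\Big).$$

**Proof** Consider a good round in which $i$ is accurate and has $n$ samples. Lemma 10(b) and $g_i(\theta)\ge\delta_i\|\theta\|$ give
$$(1-\eta)g_i\le\hat g_{t,i}\le(1+\eta)g_i\quad\text{on }\Theta.$$
Put $\lambda=(1-\eta)^2\delta_i^2/(2\sigma^2)$. The arm is pulled only if it is selected, so $\rho_{t,i}\le a_{t,i}\le e^{-\lambda n}$. Its price is at most $(1+\eta)Q_i(e^{-\lambda n})$. An agent who accepts this price has regret at most $\frac{1+\eta}{1-\eta}Q_i(e^{-\lambda n})$.

For each $n$, such a pull occurs at most once, and it occurs by time $T$ with probability at most $\min\{1,Te^{-\lambda n}\}$. The summand below is nonincreasing in $n$, so comparison with an integral gives
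$$\sum_{n\ge1}Q_i(e^{-\lambda n})\min\{1,Te^{-\lambda n}\}\le\frac1\lambda\Big(\int_0^{\log T}Q_i(e^{-s})\,ds+G\Big).$$
Multiplying by $\frac{1+\eta}{1-\eta}$ proves the lemma. ∎

**Proof of Theorem 2.** On a generic instance, only dominated arms are paid for in regular rounds. Given $\eta$, choose $\gamma$ small enough that Lemma 12 applies to all of them. Lemmas 11 and 12 then give $\mathbb EC_T\le\frac{1+\eta}{(1-\eta)^3}\Phi(T)+O(1)$. Since $\eta$ is arbitrary, $\mathbb EC_T\preceq\Phi(T)$.

For consistency, fix a tie-free instance and $z>0$. Choose $\gamma\le z/5$ small enough for Lemma 12 with $\eta=1/2$. Irregular rounds and pulls of dominated arms cause total expected regret $O(\log T)$, and hence $O(\log T)$ expected rounds with $r_t>z$. An unpaid pull in a regular round has regret at most $2\gamma$ by Lemma 10(b).

It remains to consider paid pulls of a borderline arm $i$ in regular rounds. Here $f(g_i<\gamma)>0$, so all but boundedly many of these pulls have $n_{t,i}^{-2}\le f(g_i<\gamma)$. Lemma 10(b) then bounds the price by $3\gamma$ and the regret by $5\gamma\le z$. ∎

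### 4.3. Bounding the Total Regret

In a regular round, every popular arm has error at most $\min\{\gamma,\bar\epsilon_t\}$. An unpaid agent weakly prefers $i_t$ to his true best arm under the estimates, so
$$r_t\le\|\theta_t\|\big(\|\epsilon_{t,i_t}\|+\min\{\gamma,\bar\epsilon_t\}\big).\tag{4}$$
If $i_t$ is popular, this is at most $2\|\theta_t\|\min\{\gamma,\bar\epsilon_t\}$.

Positive regret is at least the agent's margin. Under Assumption 3, every random $Y\in[0,\hat z]$ independent of $\theta_t$ therefore satisfies
$$\mathbb E[r_t;\,r_t\le Y]\le\mathbb E[Yq(Y)]\le L\,\mathbb EY^2.\tag{5}$$
If $2\gamma\le\hat z$, then (5) and Lemma 8 give
$$\sum_{t\le T}\mathbb E\big[r_t;\,r_t\le2\min\{\gamma,\bar\epsilon_t\}\big]=O\Big(\frac Lp\log N\log T\Big).\tag{6}$$

To obtain the exact constant without Assumption 3, we compare each agent with the benchmark agent on the same noise sequence. Write $J_t=J_t(\theta_t)$, and fix $K\ge1$ and $\xi\in(0,1]$. A popular arm $j$ is a *near miss* in round $t$ if $0<\Delta_j(\theta_t)\le K\|\theta_t\|/\sqrt t$. The round is *ambiguous* if either of the following holds:

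- $\|\epsilon_{t,j}-\bar\zeta_{j,\lceil p_jt\rceil}\|>\xi/\sqrt t$ for some $j\in\mathcal P$.
- Two benchmark scores of $\theta_t$ differ by at most $3\xi\|\theta_t\|/\sqrt t$.

In an unambiguous round, the triangle inequality gives
$$\theta_t\cdot(\hat\mu_{t,J_t}-\hat\mu_{t,j})>\xi\|\theta_t\|/\sqrt t\qquad\text{for all }j\in\mathcal P\setminus\{J_t\}.\tag{7}$$
The comparison has two error terms:
$$Z_t=\sum_{j\in\mathcal P}\Delta_j(\theta_t)\,\mathbf 1\Big\{\frac K{\sqrt t}<\frac{\Delta_j(\theta_t)}{\|\theta_t\|}\le2\bar\epsilon_t\Big\},\qquad W_t=\mathbf 1\{t\text{ is ambiguous}\}\sum_{j\text{ a near miss}}\Delta_j(\theta_t).$$
Appendix C proves that they are negligible.

**Lemma 13** *Fix a consistent policy and a tie-free instance with Gaussian noise.*

*(a) $n_{t,j}/t\to p_j$ in probability for every $j\in\mathcal P$.*

*(b) For every $\eta>0$, there are $K$ and $\xi$ such that $\sum_{t\le T}\mathbb E[Z_t+W_t]\le\eta\Psi(T)+O(1)$.*

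**Proof of Theorem 3.** Given $\eta\in(0,1)$, take $\gamma$ sufficiently small. By Lemmas 11 and 12, irregular rounds and dominated arms contribute at most $\frac{1+\eta}{(1-\eta)^3}\Phi(T)+O(1)$. What remains are pulls of popular arms in regular rounds, which are unpaid. Under Assumption 3, (4) and (6) bound their regret by $O(\log T)$, proving the second claim.

For the first claim, consider such a pull with $r_t>0$. If $i_t$ is not a near miss, then (4) gives $r_t\le Z_t$. If it is a near miss and the round is ambiguous, then $r_t\le W_t$. If the round is unambiguous, then (7) gives $i_t=J_t$. In all cases,
$$r_t\le\Delta_{J_t}(\theta_t)+Z_t+W_t .$$
Algorithm 1 is consistent, so Lemma 13 bounds the expected sum by $(1+\eta)\Psi(T)+O(1)$. ∎

### 4.4. Explicit Bounds Under Additional Assumptions

**Proof of Theorem 6.** Take $\gamma=\min\{1,\hat z/2,p/(4L)\}$, omitting the last term if $L=0$. By Lemma 11, irregular rounds cost $O(\Lambda)$.

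(a) All arms are popular, so nothing is paid in regular rounds. Their regret is bounded by (4) and (6).

(b) Let $x=T^{-1/3}$. At most $N/x$ pulls are made at sample counts $n\le1/x$. In each round, a paid pull at a larger count has probability at most $x^2$. Hence the expected number of paid pulls is at most $(N+1)T^{1/3}$. In a regular round, each costs $O(1)$ in regret and payment.

By (4), every unpaid pull in a regular round falls into one of three cases.

- $r_t\le2\min\{\gamma,\bar\epsilon_t\}$. These pulls are covered by (6).
- $r_t\le2\min\{\gamma,x\}$. By (5), these contribute at most $4Lx^2T=4LT^{1/3}$.
- $\|\epsilon_{t,i_t}\|>x$ and $r_t\le2\|\epsilon_{t,i_t}\|$. By Lemmas 8 and 9, these contribute $O(N/x)$.

Adding the contributions proves (b). ∎

This proof, including Lemma 11, remains valid if the targets are raised to $n_{t,i}^{-2}$. The bounds of Theorem 6 can therefore also be achieved without knowing $\sigma$.

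## 5. Conclusion

On generic instances, the optimal cost has two parts. Dominated arms must be explored, at prices set by the least reluctant agents. Popular arms are explored for free, but nearly tied agents sometimes confuse them. A single pricing rule attains both terms. Borderline arms can force polynomial cost even on a fully informed principal.

Our exact constants are for Gaussian noise, known $f$, and policies that are not told the horizon. It would be interesting to relax each of these conditions. We have also not determined the optimal exponent for each individual borderline instance, or the worst exponent in a fixed dimension.

## Appendix A. Matching Lower Bounds

Fix a consistent policy and a generic instance with Gaussian noise.

**Lemma 14** *For a dominated arm $i$, let $X(T)$ be either the expected payment or the expected regret from pulls of $i$ up to time $T$. Then $\Phi_i(T)\preceq X(T)$.*

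**Proof** Fix $\lambda'>\lambda>\delta_i^2/(2\sigma^2)$ and $\eta\in(0,1)$. Let $\tau_m\ge m$ be the round of the $m$th pull of $i$, not counting the free sample. We first show that $\Pr[\tau_m<e^{\lambda m}]\to1$, using the change of measure of Lai and Robbins (1985).

Consider the vectors $v$ such that $\|v\|^2/(2\sigma^2)<\lambda$ and $\theta\cdot v>g_i(\theta)$ for some $\theta\in\Theta$. They form an open set, which is nonempty by the definition of $\delta_i$. For almost every $v$, replacing $\mu_i$ by $\mu_i+v$ gives a tie-free instance. Indeed, ties involving $i$ are excluded by Fubini's theorem, and the best of the other arms is almost surely unique. Fix such a $v$ in the open set, and write $\Pr'$ for probabilities in the new instance.

In that instance, arm $i$ is popular. So there are $z>0$ and a set $A$ with $f(A)>0$ whose types lose more than $z$ from every other arm. Let $t_m=\lceil e^{\lambda m}\rceil$ and $E_m=\{n_{t_m,i}\le m\}$. On $E_m$, either fewer than $f(A)t_m/2$ of the first $t_m-1$ agents lie in $A$, or at least $f(A)t_m/2-m$ of them have regret above $z$. A Chernoff bound handles the first case. Consistency and Markov's inequality handle the second. Together they give
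$$\Pr{}'[E_m]\le e^{-\lambda m+o(m)}.$$

The event $E_m$ is determined by the first $m$ samples of arm $i$, the samples of the other arms, the types, and the policy's coins. Let $\ell_m$ be the log-likelihood ratio of the original to the new instance on those $m$ samples. In the original instance, $\ell_m/m\to\|v\|^2/(2\sigma^2)$ in probability. For $\lambda_0$ strictly between this limit and $\lambda$,
$$\Pr[E_m]\le\Pr[\ell_m>\lambda_0m]+e^{\lambda_0m}\Pr{}'[E_m]\to0 .$$
Outside $E_m$, we have $\tau_m\le t_m-1<e^{\lambda m}$, as claimed.

Two further events have probability tending to one.

- Every agent arriving before time $e^{\lambda m}$ has $g_i(\theta)\ge Q_i(e^{-\lambda'm})$. This follows from a union bound, since $f(g_i<Q_i(a))\le a$.
- $\|\bar\zeta_{i,m}\|\le\eta\delta_i/2$, and $\|\epsilon_{t,j}\|\le\eta\delta_i/2$ for all $j\in\mathcal P$ and $t\ge m$. This follows from Lemmas 8 and 13(a).

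Suppose all three events hold. Let $t=\tau_m$, and let $j$ be the best arm of $\theta_t$. Then $r_t=g_i(\theta_t)$. Since the agent chose $i$ and $c_{t,j}\ge0$,
$$c_t\ge\theta_t\cdot(\hat\mu_{t,j}-\hat\mu_{t,i})\ge g_i(\theta_t)-\eta\delta_i\|\theta_t\|\ge(1-\eta)g_i(\theta_t).$$
Choose $m_0$ so that the three events hold together with probability at least $1-\eta$ for every $m\ge m_0$. Then
$$X(T)\ge(1-\eta)^2\sum_{m_0\le m\le(\log T)/\lambda'}Q_i(e^{-\lambda'm})\ge\frac{(1-\eta)^2}{\lambda'}\int_0^{\log T}Q_i(e^{-s})\,ds-m_0G .$$
We may take $\eta$ arbitrarily small and $\lambda'$ arbitrarily close to $\delta_i^2/(2\sigma^2)$. ∎

**Proof of Theorem 4.** Summing Lemma 14 over $i\in\mathcal U$ gives the payment bound. For the second bound, the idea is that a subsidy on a popular arm can help only nearly tied agents, while a constant fraction of all agents collect it.

Let $\bar c_t=\min\{1,\max_{j\in\mathcal P}c_{t,j}\}$, and fix $\gamma$ and the sets $A_j$ as in Section 4.1. The type $\theta_t$ is independent of the offers. With probability at least $p/2$, it lies in $A_j$ for the popular arm $j$ with the largest offer. In that case, $c_t\ge\bar c_t$ or $r_t>2\gamma$. Hence
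$$\mathbb E\bar c_t\le\frac2p\,\mathbb E\Big[c_t+\frac{r_t}{2\gamma}\Big].\tag{8}$$

Fix $0<\eta<\min\{1,\omega\}$, and take $K$ and $\xi$ from Lemma 13(b). The benchmark satisfies $\Delta_{J_t}(\theta_t)\le2\|\theta_t\|\bar\epsilon_t$. So $\Delta_{J_t}(\theta_t)\le Z_t+W_t$ unless $J_t$ is a near miss and the round is unambiguous. In that remaining case, one of the following holds.

- $i_t=J_t$. Then $\Delta_{J_t}(\theta_t)=r_t$.
- $i_t$ is dominated. Then $\Delta_{J_t}(\theta_t)\le Kr_t/(\delta\sqrt t)$, where $\delta=\min_{i\in\mathcal U}\delta_i$ (and $\delta=\infty$ if $\mathcal U=\emptyset$).
- $i_t$ is another popular arm. Then (7) forces $\bar c_t\ge\xi\|\theta_t\|/\sqrt t$, so $\Delta_{J_t}(\theta_t)\le(K/\xi)\bar c_t$. Moreover, the margin of $\theta_t$ is at most $K/\sqrt t$.

Taking expectations, and using again that $\theta_t$ is independent of $\bar c_t$,
$$\psi_t\le\mathbb E[Z_t+W_t]+\mathbb E[r_t;i_t\in\mathcal P]+\frac K{\delta\sqrt t}\,\mathbb Er_t+\frac K\xi\,q\Big(\frac K{\sqrt t}\Big)\mathbb E\bar c_t .$$
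By (8) and $q(K/\sqrt t)\to0$, the last two terms sum to at most $\eta\,\mathbb E[r_t+c_t]$ for all large $t$. For the finitely many other $t$, use $\psi_t\le G$. Summing over $t$ and adding the regret bound of Lemma 14 gives
$$(1-\eta)\Psi(T)+\Phi(T)\le(1+2\eta)\,\mathbb ER_T+\eta\,\mathbb EC_T+O(1).\tag{9}$$
Now add $(\omega-\eta)\Phi(T)\le(1+\eta)(\omega-\eta)\mathbb EC_T+O(1)$. Since $\eta$ is arbitrarily small, the theorem follows. ∎

For Algorithm 1, Theorem 2 and (9) also give $\Phi(T)+\Psi(T)\preceq\mathbb ER_T$. This supplies the regret equality in Theorem 1.

## Appendix B. A Lower Bound of $\Omega(T^{1/3-\beta})$

**Proof of Theorem 7.** Let $d=k+1$, with $k$ chosen below. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and take $\sigma=1$, $\mu_1=\mathbf e_d$ and $\mu_2=0$. Types are $\theta=\mathbf e_l+y\,\mathbf e_d$, where $l$ is uniform on $\{1,\dots,k\}$ and $y$ is independent and uniform on $[0,1]$. Dividing types by $\sqrt2$ would restore our normalization and only rescale the costs. Pulling arm 2 causes regret $y$. Thus $q(z)=z$ on $[0,1]$, and arm 2 is borderline.

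Let $T$ be large, $x=T^{-1/3}$ and $m=T^{2/3}$. Writing coordinates as superscripts, let $H$ be the intersection of three independent events:

1. For each $n\le m$, some $l\le k$ has $\bar\zeta^{(l)}_{2,n}\ge n^{-1/2}$.
2. $\bar\zeta^{(d)}_{2,n}\ge-2$ for all $n$.
3. $\|\bar\zeta_{1,n}\|\le x/4$ for all $n\ge T/4$.

The second event has probability at least $1-e^{-2}$ by (1). The third has probability tending to one by Lemma 8.

For the first, consider a standard Gaussian walk $S_n$ and a block $h\le n\le2h$. If $S_h\ge4\sqrt h$ and $S_n-S_h\ge-2\sqrt h$ throughout the block, then $S_n\ge\sqrt n$ throughout the block. By Kolmogorov's inequality, this has probability at least $c_0=\frac34\Pr[\mathcal N(0,1)\ge4]$. Choose $k$ so that $1-(1-c_0)^k\ge2^{-\beta}$.

For each block, the event that one of the $k$ coordinate walks stays at or above $\sqrt n$ throughout it has probability at least $2^{-\beta}$. These events are increasing in the noise coordinates. Harris's (1960) inequality states that the intersection of increasing events of independent variables has probability at least the product of their probabilities. At most $1+\log_2T$ dyadic blocks cover $[1,m]$. Hence $\Pr[H]=\Omega(T^{-\beta})$.

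Now condition on any noise sequence in $H$. It suffices to show that the conditional expectation of $R_T+C_T$ is $\Omega(T^{1/3})$, uniformly over such sequences.

Consider a round $t\in(T/2,T]$ with $n_{t,2}\le m$. Then $n_{t,1}\ge T/4$. There is therefore an index $l$ such that every type with that index and $y\le x/8$ satisfies
$$\theta\cdot(\hat\mu_{t,2}-\hat\mu_{t,1})\ge x-x/4-4y\ge x/4 .$$
If $c_{t,1}<x/4$, all such types with $y\in[x/16,x/8]$ pull arm 2. If $c_{t,1}\ge x/4$, every type with $y\ge1/2$ is paid at least $x/4$ or has regret at least $1/2$. Either way, the round's expected regret plus payment is at least $x^2/(256k)$.

If $n_{T,2}\le m$ has conditional probability at least $1/2$, summing over these rounds gives $\Omega(Tx^2)=\Omega(T^{1/3})$.

Otherwise, note that the number of agents up to time $T$ with $y\le x/8$ has mean $m/8$. It is thus at most $m/2$ with probability at least $3/4$. With probability at least $1/4$, this holds together with $n_{T,2}>m$. The regret is then at least $(m/2-1)x/8=\Omega(T^{1/3})$. ∎

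## Appendix C. Proof of Lemma 13

**(a)** An agent who misses his best arm has margin at most $z$ or regret above $z$. By consistency, the expected number of such agents before round $t$ is at most $tq(z)+o(t)$. Letting $z\downarrow0$ shows that it is $o(t)$. The law of large numbers for the types then gives (a).

**(b)** Fix $\theta\ne0$ and put $u=\theta/\|\theta\|$. The variables $\sqrt t\,u\cdot\bar\zeta_{j,\lceil p_jt\rceil}$, for $j\in\mathcal P$, are independent centered Gaussians with variance at least $\sigma^2$. Suppose that $\Delta_j(\theta)\le K\|\theta\|/\sqrt t$. Then $J_t(\theta)=j$ whenever the $j$th variable exceeds $K$ and all the others are negative. Hence, for such $j$,
$$\Pr[J_t(\theta)=j]\ge\alpha_K:=2^{-N}\Pr[\mathcal N(0,\sigma^2)>K].\tag{10}$$

*The terms $Z_t$.* Fix $\theta$ and $j\in\mathcal P$ with $w=\Delta_j(\theta)/\|\theta\|>0$, and put $c=\kappa p/64$. By Lemma 8,
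$$\sum_{K^2/w^2<t\le T}\Pr[\bar\epsilon_t\ge w/2]\le2dN\,e^{-cK^2}\Big(1+\frac1{cw^2}\Big).$$
The sum is empty unless $T>1/w^2$. In that case, applying (10) with $K=1$ to the rounds $t\le1/w^2$ gives
$$\frac1{w^2}\le1+\frac1{\alpha_1}\sum_{t\le T}\Pr[J_t(\theta)=j].$$
Combine these bounds, multiply by $\Delta_j(\theta)$, sum over $j$, and integrate over $\theta$. This yields
$$\sum_{t\le T}\mathbb EZ_t\le c'e^{-cK^2}\big(1+\Psi(T)\big),$$
where $c'$ is independent of $K$ and $T$. Choose $K$ with $c'e^{-cK^2}\le\eta/2$.

*The terms $W_t$.* The first cause of ambiguity is independent of $\theta_t$. Its probability tends to zero by the argument of Anscombe (1952), which we recall. Write $n=n_{t,j}$, $m=\lceil p_jt\rceil$ and $S_k=k\bar\zeta_{j,k}$. Then
$$\sqrt t\,(\bar\zeta_{j,n}-\bar\zeta_{j,m})=\frac tn\cdot\frac{S_n-S_m}{\sqrt t}+\frac{m-n}n\cdot\sqrt t\,\bar\zeta_{j,m}.$$
The second term tends to zero in probability, by (a) and because $\sqrt t\,\bar\zeta_{j,m}$ has bounded second moment. For the first term, Kolmogorov's inequality gives, for all $s,y>0$,
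$$\Pr\Big[\max_{|k-m|\le st}\|S_k-S_m\|>y\sqrt t\Big]\le\frac{2d\sigma^2s}{y^2}.$$
By (a), $\Pr[|n-m|>st]\to0$ for every $s>0$. So the first term also tends to zero in probability.

For the second cause, condition on $\theta_t$. The difference of two benchmark scores, multiplied by $\sqrt t/\|\theta_t\|$, is Gaussian with variance at least $2\sigma^2$. It lies in $[-3\xi,3\xi]$ with probability at most $2\xi/\sigma$.

Thus, uniformly in $\theta_t$, round $t$ is ambiguous with probability at most $N^2\xi/\sigma+o(1)$. By (10), the expected sum of $\Delta_j(\theta_t)$ over near misses is at most $\psi_t/\alpha_K$. Therefore
$$\mathbb EW_t\le\big(N^2\xi/\sigma+o(1)\big)\,\psi_t/\alpha_K .$$
For sufficiently small $\xi$, this is at most $\eta\psi_t/2$ for all but finitely many $t$. Adding the bounds for $Z_t$ and $W_t$ proves (b). ∎
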